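\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\corr}{\mathrm{Corr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{An Elementary Convergence Proof for Stochastic Approximation\\ with Block Coordinate Optimal Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiang and Xiao that the BCOS methods, a family containing RMSprop and Adam with decoupled weight decay, converge almost surely to a neighborhood of a target point.
The original proof combines two infinite Taylor series with an extension of Dvoretzky's theorem.
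We replace the series with one algebraic inequality, and Dvoretzky's theorem with a direct argument: subtract a running average of the noise from the iterates, and observe that the cube of this average has summable increments.
No martingale convergence theorem or maximal inequality is needed.
Under the original assumptions, the proof gives half the original radius and makes all constants explicit.
\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, aiming condition, decoupled weight decay, almost sure convergence, elementary proof.

\section{Introduction}
\label{sec:intro}

We study stochastic approximation \citep{RobbinsMonro51} with the update rule
\begin{equation}\label{eqn:bcos}
x_{t+1}=(1-\alpha_t\lambda)x_t-\alpha_t u_t,
\qquad\text{where}\qquad
u_t=\frac{d_t}{\sqrt{v_t+\epsilon}} .
\end{equation}
Here $d_t\in\R^n$ is a random search direction, $v_t\in\R^n_+$ estimates its conditional second moment, $\lambda>0$ is the weight decay, and $\epsilon>0$ is a small constant.
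The stepsizes are deterministic and satisfy
\begin{equation}\label{eqn:stepsizes}
0\le\alpha_t\lambda\le 1,\qquad \sum_{t=0}^\infty\alpha_t=\infty,\qquad \sum_{t=0}^\infty\alpha_t^2<\infty .
\end{equation}
This is the practical form of the \emph{block-coordinate optimal stepsize} (BCOS) method of \citet{JiangXiao25}.
Taking $d_t$ and $v_t$ to be exponential moving averages of a stochastic gradient and of its square gives AdamW \citep{KingmaBa15,LoshchilovHutter19}.

\subsection{Convergence to a neighborhood}
\label{sec:original}

The main theorem of \citet[Section~5.3.2]{JiangXiao25} assumes an aiming condition towards a point~$x_*$, a bound on the bias of~$v_t$ with parameter $\tau\in(0,1)$, and boundedness of~$d_t$ (see Section~\ref{sec:assumptions}).
It concludes that $\limsup_{t\to\infty}\|x_t-x_*\|\le\delta$ almost surely, where $\delta$ is the least radius beyond which every~$x$ satisfies
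\begin{equation}\label{eqn:delta}
2\|x-x_*\|_1\bigl(\sigma_t+\cO(\epsilon)\bigr)\le\lambda\|x-x_*\|^2,\qquad\forall\,t\ge0,
\end{equation}
and, in the notation of Section~\ref{sec:notations},
\begin{equation}\label{eqn:sigma}
\sigma_t=\frac{\tau+\cO(\tau^2)}{2}+\Bigl(1+\frac{\tau+\cO(\tau^2)}{2}\Bigr)
\left\|\frac{-\corr_t(d_t,v_t)}{2\sqrt{\SNR_t(d_t)\SNR_t(v_t+\epsilon)}}+\cO\Bigl(\frac{1}{\SNR_t(v_t+\epsilon)}\Bigr)\right\|_\infty .
\end{equation}

Their proof has two parts.
The first consists of five lemmas, built on two infinite Taylor series, that control the error in the expected update.
The second verifies the hypotheses of an extension of the theorem of \citet{Dvoretzky56}, assembled from \citet{DermanSacks59} and \citet{Venter66}.
The later analysis of matrix methods by \citet{JiangXiao26}, which expresses the radius through the asymptotic error in the expected update, also invokes Dvoretzky's theorem.

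The closest alternative we know for the second part is a general result of \citet[Theorem~3]{LiuXieZhang26}, which can be applied to $\|x_t-x_*\|^2$ after checking a drift inequality and a bound on the increments.
Its proof squares the excess over a fixed threshold, treats the two sides of the threshold separately, and applies the almost supermartingale theorem of \citet{RobbinsSiegmund71}.
Each of these routes thus delegates almost sure convergence to a general convergence theorem.

\subsection{Contributions and outline}

We prove the theorem from first principles.
Besides basic properties of conditional expectation, the only probabilistic fact we use is that a nonnegative series with summable expectations is almost surely finite.
\begin{itemize}
\item Section~\ref{sec:analysis} contains the whole proof: one lemma on the expected update, one lemma on the noise, and one recursion along a fixed sample path.
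It involves no series expansion and no case distinction, and it yields the radius $\delta/2$.
\item In Section~\ref{sec:radius}, we match our explicit constants with the $\cO(\cdot)$ terms in~\eqref{eqn:delta} and~\eqref{eqn:sigma}, and show by examples that their dependence on the problem cannot be removed.
\item Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:conceptual} extends the argument to the conceptual BCOS method.
\end{itemize}

\paragraph{Sources of the ideas}
Comparing $v_t$ with its conditional mean, and measuring the error by signal-to-noise ratios, follows \citet{JiangXiao25}; related comparisons by exact algebra appear in \citet{Defossez22}.
The identity behind~\eqref{eqn:key} is the error formula of Newton's iteration for the reciprocal square root.
Subtracting the averaged noise is a standard device in the analysis of Q-learning \citep{Tsitsiklis94,Jaakkola94}, and the statement of Lemma~\ref{lem:noise} is classical.
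Its proof below is a discrete version of the cube argument for a variant of Barbalat's lemma \citep{Tao97}; see \citet{Alber98} for a related fact about sequences.
Our contribution is to combine these devices into a complete elementary proof.

\subsection{Notations}
\label{sec:notations}

Products, quotients, roots and absolute values of vectors are taken coordinate-wise, and $\|\cdot\|$ is the Euclidean norm.
Let $\cF_t$ be the $\sigma$-algebra generated by $x_0,d_0,x_1,d_1,\ldots,x_t$.
The symbols $\E_t$, $\Var_t$, $\cov_t$ and $\corr_t$ denote coordinate-wise statistics conditioned on~$\cF_t$, and $\SNR_t(Y)=\E_t[Y]^2/\Var_t(Y)$.
When a variance vanishes, the corresponding SNR is~$\infty$ and the correlation is~$0$.
We write
\[
a_t=\alpha_t\lambda,\qquad h_t=\frac{\E_t[d_t]}{\sqrt{\E_t[d_t^2]}},\qquad b_t=\E_t[u_t]-h_t .
\]
Thus $h_t$ is the expected update if the second moment were known exactly, and $b_t$ is the error caused by estimating it.
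Notice that $a_t\in[0,1]$ and $\|h_t\|_\infty\le1$.
As in the original theorem, the formulas presuppose $\E_t[d_t^2]>0$ and $\Var_t(v_t)<\infty$.

\section{Convergence analysis}
\label{sec:analysis}

We first state the assumptions, then bound~$b_t$, and finally show that $b_t$ controls the limiting distance to the target.

\subsection{Aiming and bias conditions}
\label{sec:assumptions}

Both assumptions are those of \citet{JiangXiao25}.

\begin{assumption}[Aiming]\label{assum:aiming}
For some $x_*\in\R^n$, almost surely for every $t\ge0$,
\[
\langle x_t-x_*,\,h_t+\lambda x_t\rangle\ge\lambda\|x_t-x_*\|^2,
\qquad\text{or equivalently,}\qquad
\langle x_t-x_*,\,h_t+\lambda x_*\rangle\ge0 .
\]
\end{assumption}

\begin{assumption}[Bias]\label{assum:bias}
For some $\tau\in(0,1)$, almost surely for every $t\ge0$,
\[
\bigl|\E_t[v_t]-\E_t[d_t^2]\bigr|\le\tau\,\E_t[d_t^2]+\epsilon .
\]
\end{assumption}

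As in their proof, boundedness of $d_t$ means that $\|d_t\|_\infty\le D$ almost surely for a constant~$D$ and all~$t$.
We assume this throughout the section and fix any constant $U$ with $\|u_t\|_\infty\le U$ almost surely for all~$t$.
The choice $U=D/\sqrt\epsilon$ always works, and Section~\ref{sec:examples} gives values independent of $D$ and $\epsilon$ for the usual estimators.

\subsection{Bounding the error in the expected update}

Let $\kappa=(1-\tau)^{-1/2}-1=\tau/2+\cO(\tau^2)$.
Our explicit versions of $\sigma_t$ and $\cO(\epsilon)$ are
\begin{align*}
\widehat\sigma_t&=\kappa+(1+\kappa)\left\|\frac{|\corr_t(d_t,v_t)|}{2\sqrt{(1+\SNR_t(d_t))\,\SNR_t(v_t+\epsilon)}}+\frac{U}{\SNR_t(v_t+\epsilon)}\right\|_\infty,\\
\widehat\epsilon_t&=\epsilon\,\bigl\|h_t/\E_t[d_t^2]\bigr\|_\infty .
\end{align*}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{assum:bias}, we have $\|b_t\|_\infty\le\widehat\sigma_t+\widehat\epsilon_t$ almost surely for all $t\ge0$.
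\end{lemma}

\begin{proof}
For every $s>0$,
\begin{equation}\label{eqn:key}
0\;\le\;\frac1{\sqrt s}-1+\frac{s-1}{2}\;\le\;\frac{(s-1)^2}{\sqrt s},
\end{equation}
because with $r=\sqrt s$ the middle expression equals $(r-1)^2(r+2)/(2r)$, and $r+2\le2(r+1)^2$.

Fix $t$ and a coordinate, drop both indices, and let $q=\E[d^2]$ and $w=\E[v]+\epsilon$.
Put $s=(v+\epsilon)/w$ in~\eqref{eqn:key} and multiply by $|d|/\sqrt w$ to get
\[
\Bigl|u-\frac{d}{\sqrt w}+\frac{d\,(v-\E[v])}{2w^{3/2}}\Bigr|\le|u|\,\frac{(v-\E[v])^2}{w^2}.
\]
Taking expectations and using $|u|\le U$ and $\E[d]=h\sqrt q$, we obtain
\begin{equation}\label{eqn:three-terms}
|b|\le|h|\,\bigl|\sqrt{q/w}-1\bigr|+\sqrt{q/w}\;\frac{|\cov(d,v)|}{2\sqrt q\,w}+\frac{U}{\SNR(v+\epsilon)} .
\end{equation}
Assumption~\ref{assum:bias} says that $1-\tau\le w/q\le1+\tau+2\epsilon/q$.
With the left inequality in~\eqref{eqn:key} at $s=w/q$, and $\tau/2\le\kappa$, this gives
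\begin{equation}\label{eqn:ratio}
-\kappa-\epsilon/q\;\le\;\sqrt{q/w}-1\;\le\;\kappa .
\end{equation}
Substitute~\eqref{eqn:ratio} into~\eqref{eqn:three-terms}.
The result follows since $\Var(d)/q=1/(1+\SNR(d))$ and $\Var(v)/w^2=1/\SNR(v+\epsilon)$.
\end{proof}

\subsection{Almost sure convergence}

\begin{theorem}[Convergence of practical BCOS]\label{thm:main}
Let $\{x_t\}$ follow~\eqref{eqn:bcos} with stepsizes satisfying~\eqref{eqn:stepsizes} and bounded~$d_t$.
Under Assumptions~\ref{assum:aiming} and~\ref{assum:bias}, almost surely,
\begin{equation}\label{eqn:main}
\limsup_{t\to\infty}\|x_t-x_*\|\;\le\;\frac1\lambda\limsup_{t\to\infty}\|b_t\|\;\le\;\frac{\sqrt n}{\lambda}\limsup_{t\to\infty}\,(\widehat\sigma_t+\widehat\epsilon_t).
\end{equation}
The middle term is at most the constant $\sqrt n(U+1)/\lambda$.
It is also at most $\delta/2$ for every $\delta>0$ such that $\|x-x_*\|\ge\delta$ implies~\eqref{eqn:delta}, where $\sigma_t+\cO(\epsilon)$ stands for $\widehat\sigma_t+\widehat\epsilon_t$ or for any other upper bound on $\|b_t\|_\infty$.
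\end{theorem}

The following lemma reduces the proof to a deterministic calculation.

\begin{lemma}\label{lem:noise}
Let $z_0=0$ and $z_{t+1}=(1-a_t)z_t+a_t\zeta_t$ be real random variables such that $z_t$ is $\cF_t$-measurable, $\E_t[\zeta_t]=0$, and $|\zeta_t|\le C$ for a constant~$C$.
Under~\eqref{eqn:stepsizes}, $z_t\to0$ almost surely.
\end{lemma}

\begin{proof}
Rescale so that $C=1$.
Summing $\E[z_{t+1}^2]\le(1-a_t)\E[z_t^2]+a_t^2$ over $t$ gives
\begin{equation}\label{eqn:summable}
\sum_{t=0}^\infty a_t\E[z_t^2]\le\sum_{t=0}^\infty a_t^2<\infty,
\qquad\text{hence}\qquad
\sum_{t=0}^\infty a_tz_t^2<\infty\quad\text{almost surely.}
\end{equation}
By induction $|z_t|\le1$, so $\Delta_t=z_{t+1}-z_t$ satisfies $|\Delta_t|\le2a_t$, and
\[
|z_{t+1}^3-z_t^3|=\bigl|3z_t^2\Delta_t+(2z_t+z_{t+1})\Delta_t^2\bigr|\le6a_tz_t^2+12a_t^2 .
\]
The right-hand side is almost surely summable.
Therefore $z_t^3$ converges, and so does~$z_t$.
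The limit is zero by~\eqref{eqn:summable}, since $\sum_t a_t=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the error as $x_t-x_*=y_t+z_t$, where $y_0=x_0-x_*$, $z_0=0$, and
\begin{align*}
y_{t+1}&=(1-a_t)y_t-\alpha_tp_t,\qquad p_t=h_t+\lambda x_*+b_t,\\
z_{t+1}&=(1-a_t)z_t-\alpha_t\bigl(u_t-\E_t[u_t]\bigr).
\end{align*}
Each $z_t$ is $\cF_t$-measurable because $\alpha_tu_t=(1-a_t)x_t-x_{t+1}$.
Lemma~\ref{lem:noise}, applied to each coordinate with $C=2U/\lambda$, shows that $z_t\to0$ almost surely.
Fix a sample path on which this limit, the assumptions and Lemma~\ref{lem:error} hold.

Let $K$ be a constant bounding both $\|h_t+\lambda x_*\|$ and $\|p_t\|$.
Assumption~\ref{assum:aiming} reads $\langle y_t+z_t,\,h_t+\lambda x_*\rangle\ge0$, so
\[
-2\langle y_t,p_t\rangle\le2K\|z_t\|-2\langle y_t,b_t\rangle\le2K\|z_t\|+\lambda\|y_t\|^2+\|b_t\|^2/\lambda .
\]
Since $(1-a_t)^2+a_t(1-a_t)=1-a_t$, it follows that
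\begin{align*}
\|y_{t+1}\|^2&=(1-a_t)^2\|y_t\|^2-2\alpha_t(1-a_t)\langle y_t,p_t\rangle+\alpha_t^2\|p_t\|^2\\
&\le(1-a_t)\|y_t\|^2+a_t\left[\frac{\|b_t\|^2}{\lambda^2}+\frac{2K\|z_t\|+\alpha_tK^2}{\lambda}\right].
\end{align*}
Take any $c>\limsup_t\|b_t\|^2/\lambda^2$.
As $z_t\to0$ and $\alpha_t\to0$, the bracket is at most~$c$ from some time~$T$ on.
Hence, for $t\ge T$,
\[
\|y_t\|^2-c\le\bigl(\|y_T\|^2-c\bigr)\prod_{k=T}^{t-1}(1-a_k),
\]
and the product tends to zero because $\sum_k a_k=\infty$.
Thus $\limsup_t\|x_t-x_*\|^2=\limsup_t\|y_t\|^2\le c$, which proves the first inequality in~\eqref{eqn:main}.
The second follows from Lemma~\ref{lem:error}.

For the last two claims, note that $\|b_t\|\le\sqrt n\,\|b_t\|_\infty\le\sqrt n\,(U+1)$, and that~\eqref{eqn:delta} at the point $x=x_*+(\delta/\sqrt n)(1,\ldots,1)$ gives $\sqrt n\,\|b_t\|_\infty\le\lambda\delta/2$ for all~$t$.
\end{proof}

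\section{Radius of the neighborhood}
\label{sec:radius}

The proof is now complete. This section discusses the constants it produces.

\subsection{Comparison with the original radius}

The original statement leaves its $\cO(\cdot)$ terms unspecified.
Its proof uses $\sigma_t+\cO(\epsilon)$ as an upper bound on $\|b_t\|_\infty$, and Theorem~\ref{thm:main} applies to every such bound.
Our argument also supplies that bound under each of the two natural readings.
\begin{itemize}
\item \emph{As orders of magnitude.}
In~\eqref{eqn:sigma}, take $(\tau+\cO(\tau^2))/2=\kappa$, and take the last $\cO(\cdot)$ term to be $\pm U/\SNR_t(v_t+\epsilon)$, with the sign of the term before it.
Then $\widehat\sigma_t\le\sigma_t$, and $\widehat\epsilon_t$ is the $\cO(\epsilon)$ term.
Having $1+\SNR_t(d_t)$ in place of $\SNR_t(d_t)$ keeps $\widehat\sigma_t$ finite when a coordinate of $\E_t[d_t]$ vanishes.

\item \emph{As exact remainders.}
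In the notation of the proof of Lemma~\ref{lem:error}, the expression inside the norm in~\eqref{eqn:sigma} stands for the relative error $\theta$ defined by $\E[u]=(1+\theta)\E[d]/\sqrt w$.
Then $b=h(\sqrt{q/w}-1)+h\sqrt{q/w}\,\theta$, and~\eqref{eqn:ratio} alone gives
\[
|b|\le\kappa+(1+\kappa)|\theta|+\epsilon|h|/q .
\]
The remaining $\cO(\cdot)$ terms come from a series in the appendix of \citet{JiangXiao25} whose sum, when it converges, is $|h|\bigl((1-\tau-2\epsilon/q)^{-1/2}-1\bigr)$.
This sum equals $|h|\kappa$ at $\epsilon=0$ and is at least $|h|\kappa+\epsilon|h|/q$, so our terms are no larger.
\end{itemize}

\subsection{Examples}
\label{sec:examples}

For the estimators used in practice, $U$ depends only on the smoothing factors.
Below, $g_t$ is the stochastic gradient and $m_t$ is its exponential moving average.
\begin{enumerate}
\item \textbf{Moving average of $d_t^2$.}
If $v_t=\beta v_{t-1}+(1-\beta)d_t^2$, then $v_t\ge(1-\beta)d_t^2$, so we can take $U=(1-\beta)^{-1/2}$.

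\item \textbf{Adam.}
With zero initialization and smoothing factors $\beta_1^2<\beta_2<1$, the Cauchy--Schwarz inequality gives the well-known bound $m_t^2\le U^2v_t$ with
\[
U^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)} .
\]

\item \textbf{BCOS-c.}
Here $d_t=m_t=\beta m_{t-1}+(1-\beta)g_t$, and we can take $U=\sqrt2$ because
\[
v_t=\beta^2m_{t-1}^2+2\beta(1-\beta)m_{t-1}m_t+(1-\beta)^2g_t^2
=2\beta^2\Bigl(m_{t-1}-\frac{m_t}2\Bigr)^2+\Bigl(1-\frac{\beta^2}2\Bigr)m_t^2 .
\]
\end{enumerate}

To test the sharpness of~\eqref{eqn:main}, let $n=1$, let $d_t=d>0$ be constant, and let the $v_t$ be independent and identically distributed with mean~$d^2$.
Then $h_t=1$, Assumption~\ref{assum:aiming} holds with $x_*=-1/\lambda$, and Assumption~\ref{assum:bias} holds for every~$\tau$.
The error $b_t=b$ is constant and $y_{t+1}+b/\lambda=(1-a_t)(y_t+b/\lambda)$, so $x_t-x_*\to-b/\lambda$.
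The first inequality in~\eqref{eqn:main} is therefore an equality.
Now let $\tau=\epsilon\to0$ in the following two cases.
\begin{itemize}
\item If $v_t=d^2=\epsilon$, then $\widehat\sigma_t\to0$ while $|b|=1-1/\sqrt2$.
So the constant in the $\cO(\epsilon)$ term cannot be absolute: it must grow as $\E_t[d_t^2]$ shrinks, as it does in~$\widehat\epsilon_t$.

\item Let $d=1$, and let $v_t$ equal $0$ with probability~$\epsilon$ and $1/(1-\epsilon)$ otherwise.
Then $1/\SNR_t(v_t+\epsilon)=\epsilon+\cO(\epsilon^2)$.
With $U=\epsilon^{-1/2}$, both $b$ and $\widehat\sigma_t+\widehat\epsilon_t$ equal $\sqrt\epsilon+\cO(\epsilon)$.
So the second inequality in~\eqref{eqn:main} is asymptotically tight, and $U$ cannot be replaced by an absolute constant.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

Decoupled weight decay makes each BCOS iterate a running average, which splits into a noise part and a drift part.
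The noise part vanishes by a second-moment bound and a telescoping sum of cubes.
The aiming condition then controls the drift part on each sample path, up to an error that the single inequality~\eqref{eqn:key} bounds by the bias and variance of the estimator.
These steps prove the theorem of \citet{JiangXiao25} under its original assumptions, with explicit constants and half the radius.

\appendix

\section{The conceptual method}
\label{sec:conceptual}

\citet[Section~5.2.1]{JiangXiao25} also show, using the Robbins--Siegmund theorem, that $x_t\to x_*$ almost surely under~\eqref{eqn:stepsizes} and Assumption~\ref{assum:aiming} when $u_t=d_t/\sqrt{\E_t[d_t^2]}$.
In this case $b_t=0$ and $\E_t[u_t^2]=1$, but $u_t$ may be unbounded.
Our proof of the first inequality in~\eqref{eqn:main} gives this result too, once Lemma~\ref{lem:noise} is extended from $|\zeta_t|\le C$ to $\E_t[\zeta_t^2]\le C^2$.

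Again take $C=1$; the bound~\eqref{eqn:summable} is unchanged.
Replace the cube by $\phi(z)=z-\arctan z$, which satisfies $\phi'(z)=z^2/(1+z^2)$ and $|\phi''|\le1$.
Then $|\phi(z_{t+1})-\phi(z_t)|\le\phi'(z_t)|\Delta_t|+\Delta_t^2/2$, and so
\[
\E_t\bigl[|\phi(z_{t+1})-\phi(z_t)|\bigr]\le a_t\phi'(z_t)(|z_t|+1)+\tfrac12a_t^2(z_t^2+1)\le2a_tz_t^2+a_t^2 .
\]
By~\eqref{eqn:summable} these increments have summable expectations, so $\phi(z_t)$ converges almost surely.
Since $\phi$ is a homeomorphism of~$\R$, the sequence $z_t$ converges, and its limit is zero as before.

\end{document}
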